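\documentclass[11pt]{amsart}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}

\title[Sharp limits on discrete nestedness]{Sharp limits on nestedness in semi-discrete variational problems with log-concave sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Abdul Halim, Omarov and Pass gave a sufficient condition for the solution of a semi-discrete multi-to one-dimensional variational problem to be discretely nested, and designed fast solvers for that case. We determine how far such a condition can be extended when the agents have a log-concave density on a bounded convex set and the cost is affine in their type, as the bilinear and quadratic costs essentially are. The $N$ strategies then form a polygonal line, and the known condition forces its total curvature, measured in the covariance metric of the agents, to stay below a universal constant. For entropic congestion with cost differences at most one, we prove that the largest total curvature compatible with a nested solution, over all dimensions, is $(\frac{1}{4\sqrt3}+o(1))\log^2N$. It is of order $\log N\cdot\min\{d,\log N\}$ for uniform measures in dimension $d\ge2$, and is $(1+o(1))\log N$ on the unit square. We also show that, for positive weights, the known condition is necessary up to an explicit factor which depends only on the quantile of the cell. This factor is optimal, and its value at the median is about $2.46$.
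\end{abstract}

\maketitle

\section{Introduction}

When a population of agents, distributed according to $\mu$, chooses from a set $Y$ of strategies, the equilibrium distribution of choices can often be found by solving
\begin{equation}\label{var}
\min_{\nu\in\mathcal P(Y)}\big\{\W_c(\mu,\nu)+\mathcal F(\nu)\big\}.
\end{equation}
Here $\W_c$ denotes the optimal transport cost. An internal energy $\mathcal F$ leads to \emph{Cournot--Nash equilibria} with congestion \cite{BC}, and a second transport cost leads to \emph{hedonic pricing} \cite{CMN}.

If $Y$ is one-dimensional, the transport problem can be solved one level set at a time, provided that the level sets do not cross. This is the \emph{nestedness} condition of Chiappori, McCann and Pass \cite{CMP}, adapted to finite $Y$ in \cite{AP}. Nenna and Pass \cite{NP} found hypotheses under which minimizers of \eqref{var} are nested. Abdul Halim, Omarov and Pass \cite{AOP} did so for $Y=\{y_1,\dots,y_N\}$, and developed sequential solvers whose convergence guarantee assumes nestedness. Their theory rests on the criterion
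\begin{equation}\label{crit}
\Delta_i:=\sup_{k\in\R}D^{\min}_\mu(y_i,k)<\nu_{i+1},\qquad 1\le i\le N-2,
\end{equation}
where the \emph{minimal mass difference} $D^{\min}_\mu$ is the mass needed to pass from one level set to the next without a crossing.

Less is known in the opposite direction. A cost which is nested for all marginals must be of pseudo-index form \cite{CMP}, and particular non-nested examples appear in \cite{CMP,AP,AOP}. For given marginals, \cite[Theorem 3]{NP} and \cite[Theorem 2.4]{AOP} give a necessary condition, but it concerns $D^{\min}_\mu(y_i,k)$ only at the one level $k$ selected by $\nu$. These results leave open how much is lost in \eqref{crit}, and which sets of strategies a better criterion could hope to cover.

We answer both questions when $\mu$ is log-concave on a bounded convex set, all weights $\nu_i$ are positive, and $c(x,y_i)=-x\cdot z_i+\phi_i$ up to a function of $x$. The sources and costs in all the examples of \cite{AOP} are of this kind. First, nestedness implies
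\[
\Delta_i\le\Gamma(p_i)\,\nu_{i+1},\qquad \Gamma(p)=\sup_{t>0}\frac{(1+t)\log(1+t)}{(1+pt)\log(1+pt)},
\]
where $p_i$ is the smaller of the masses on the two sides of the cell of $y_{i+1}$. The function $\Gamma$ is optimal. In every dimension, then, \eqref{crit} can be relaxed by at most a constant factor away from the extreme quantiles.

Second, we find the total gain available at the extreme quantiles. Let $\kappa$ be the total curvature of the polygonal line $z_1,\dots,z_N$, with angles measured using the covariance of $\mu$. Criterion \eqref{crit} can only hold if $\kappa$ is below a universal constant. For entropic congestion with cost differences at most one, we show that nested minimizers exist with
\[
\kappa=\Big(\frac1{4\sqrt3}+o(1)\Big)\log^2N,
\]
and that none exist with asymptotically larger $\kappa$, in any dimension. Three dimensions suffice to attain this value, with a source and a polygonal line that depend on $N$. For a fixed source the bound is $O(\log N)$, and on the unit square the exact growth is $(1+o(1))\log N$. As far as we know, no bound on the total curvature of a nested target has appeared before.

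The first result is proved with the localization method of Lov\'asz and Simonovits \cite{LS}, in the form due to Fradelizi and Gu\'edon \cite{FG}. The comparison of an angle with the mass of a wedge through the barycenter is standard in learning theory; see \cite{BL}. The second result needs a sharp form of that comparison far from the barycenter, which we combine with an exponential change of measure. The idea of charging movement to the decrease of a monotone family of functions is familiar from the chasing of nested convex bodies \cite{BKLLS}.

Section~\ref{sec:setting} fixes the setting and collects facts about log-concave measures. The two necessary conditions are proved in Section~\ref{sec:nec}. Section~\ref{sec:energy} applies them to the internal energy problem and constructs the extremal examples, and Section~\ref{sec:hedonic} treats hedonic pricing. Two lemmas are proved in the appendix.

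\section{Nestedness with log-concave sources}\label{sec:setting}

\subsection{Discrete nestedness}
Let $d\ge2$, $N\ge3$ and $\nu=\sum_{i=1}^N\nu_i\delta_{y_i}$, and put $m_i=\nu_1+\dots+\nu_i$. Unless stated otherwise, we assume the following.
\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} The set $X\subset\R^d$ is bounded, open and convex, and $\mu\in\mathcal P(X)$ has a density which is positive and log-concave on $X$.
\item\label{A2} Up to a function of $x$ alone, $c(x,y_i)=-x\cdot z_i+\phi_i$, where $\phi_i\in\R$, $z_i\in\R^d$ and $z_{i+1}\ne z_i$.
\item\label{A3} Every $\nu_i$ is positive.
\end{enumerate}
Assumption \ref{A2} includes $|x-y_i|^2$ for points $y_i$ on a curve in $\R^d$. The letter $C$ denotes positive universal constants, and $\mu(\ell\le0)$ abbreviates $\mu(\{x\in X:\ell(x)\le0\})$. Set
\[
X_\ge(y_i,k)=\{x\in X: c(x,y_{i+1})-c(x,y_i)\ge k\},
\]
and define $X_>(y_i,k)$ with a strict inequality. For $i<N$, let $k_i$ be the unique number with $\mu(X_\ge(y_i,k_i))=m_i$.

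\begin{defn}[\cite{AP,AOP}]
The problem $(c,\mu,\nu)$ is \emph{discretely nested} if
\[
X_\ge(y_i,k_i)\subset X_>(y_{i+1},k_{i+1})\qquad\text{for }1\le i\le N-2.
\]
If $X_\ge(y_{i+1},k')$ is the smallest set of this form containing $X_\ge(y_i,k)$, the \emph{minimal mass difference} is $D^{\min}_\mu(y_i,k)=\mu\big(X_\ge(y_{i+1},k')\setminus X_\ge(y_i,k)\big)$.
\end{defn}

\begin{thm}[{\cite{AP}; \cite[Theorem 2.3 and Corollary 2.5]{AOP}}]\label{known}
Condition \eqref{crit} implies discrete nestedness. If $(c,\mu,\nu)$ is discretely nested, then $v_1=0$, $v_{i+1}=v_i+k_i$ is an optimal dual potential, and the optimal plan sends almost every $x$ to the unique minimizer of $c(x,y_i)-v_i$.
\end{thm}

By duality, this potential satisfies
\begin{equation}\label{subgrad}
\W_c(\mu,\nu')\ge\W_c(\mu,\nu)+\sum_iv_i(\nu_i'-\nu_i)\qquad\text{for all }\nu'\in\mathcal P(Y).
\end{equation}

Nestedness appears to constrain only one level set of each cost increment. On a convex domain it constrains all of them, by a Farkas-type argument.

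\begin{lem}\label{mono}
The problem $(c,\mu,\nu)$ is discretely nested if and only if there are $\sigma_i>0$ for which the affine functions
\[
\ell_i(x)=\sigma_i\big(k_i-c(x,y_{i+1})+c(x,y_i)\big)
\]
satisfy $\ell_1>\ell_2>\dots>\ell_{N-1}$ on $X$.
\end{lem}

\begin{proof}
Sufficiency is clear. Assume nestedness, and first take all $\sigma_i=1$. The convex set $\{(\ell_i(x),\ell_{i+1}(x)):x\in X\}$ misses the quadrant $\{(a,b):a<0<b\}$. Separating the two sets gives $\alpha,\beta\ge0$, not both zero, with $\alpha\ell_i\ge\beta\ell_{i+1}$ on $X$. Both functions change sign on $X$, so $\alpha,\beta>0$. Rescaling successively, we obtain $\ell_i\ge\ell_{i+1}$ on $X$ for all $i$. The difference is affine and is not identically zero, since $m_i<m_{i+1}$. It is therefore positive on the open set $X$.
\end{proof}

\subsection{Log-concave measures}
Marginals of log-concave functions are log-concave \cite{Pre}. In particular, so is the distribution function of a log-concave density on $\R$. A measure is \emph{isotropic} if it has mean zero and identity covariance. We use the following published results.
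\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} A log-concave random variable $U$ of variance one has density at most $1$, and $\PP(|U-\E U|\ge t)\le e^{1-t}$ for $t\ge0$ \cite[Section 5]{LV}.
\item\label{F2} An isotropic log-concave density on $\R^2$ is at least $2^{-16}$ on the disc $\{|x|\le1/9\}$ \cite[Theorem 5.14]{LV}.
\item\label{F3} If the uniform measure on a convex body in $\R^d$ is isotropic, the body lies in $\{|x|\le d+1\}$ \cite[Theorem 4.1]{KLS}.
\item\label{F4} Let $f_1,f_2$ be bounded upper semicontinuous functions on a compact convex set. Consider the log-concave probability measures $\lambda$ on that set, possibly of lower dimension, with $\int f_1\,d\lambda\ge0$. If there are any, the maximum of $\int f_2\,d\lambda$ among them is attained at a Dirac mass or at a measure on a segment with log-affine density \cite[Theorem 2]{FG}.
\end{enumerate}

We need two further estimates, both proved in Appendix~\ref{app}. Put $\Phi(q)=(\min\{1,q\}/e)^{2/q}$. This function is positive and increasing on $(0,\infty)$, and it tends to $1$ at infinity.

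\begin{lem}\label{slice}
Let $(U,V)$ be a bounded random vector with a log-concave density on $\R^2$, and suppose that $V>0$. If $0<b_1<b_2$, $w>0$ and $\PP(b_1\le U\le b_2,\ V\ge w)\ge\beta>0$, then
\[
\liminf_{t\downarrow0}\frac{\PP(0<U\le tV)}{t}\ \ge\ \Phi\Big(\frac{\beta b_1}{b_2-b_1}\Big)\,\frac{w}{b_2}\,\PP(U\le0).
\]
\end{lem}

\begin{lem}\label{width}
For each $\eps\in(0,\frac12)$ there is $\eta>0$ such that every positive random variable $V$ with a log-concave density satisfies $\PP\big(V\ge2\sqrt3(1-\eps)\sd(V)\big)\ge2\eta$, where $\sd$ is the standard deviation.
\end{lem}

\section{Necessary conditions for discrete nestedness}\label{sec:nec}

\subsection{The minimal mass difference}
Write $\Psi(t)=(1+t)\log(1+t)$, so that $\Gamma(p)=\sup_{t>0}\Psi(t)/\Psi(pt)$. The function $\Gamma$ is nonincreasing, and for $0<p\le1$,
\begin{equation}\label{gamma}
\frac1p\le\Gamma(p)\le\frac{1+\log(1/p)}{p}.
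\end{equation}
The lower bound follows by letting $t\to0$. For the upper bound, the derivative of $p\Psi(t/p)$ in $p$ is $\log(1+t/p)-t/p\ge-t/p$. Hence $p\Psi(t/p)\le\Psi(t)+t\log(1/p)$, and $t\le\Psi(t)$. Numerically, $\Gamma(1/2)\approx2.46$.

\begin{thm}\label{converse}
Assume \ref{A1}--\ref{A3}. If $(c,\mu,\nu)$ is discretely nested, then for $1\le i\le N-2$,
\[
\Delta_i\le\Gamma(p_i)\,\nu_{i+1},\qquad p_i=\min\{m_i,1-m_{i+1}\}.
\]
\end{thm}

\begin{proof}
Take $\ell=\ell_i$ and $\ell'=\ell_{i+1}$ from Lemma~\ref{mono}, and put $m=m_i$. Every $X_\ge(y_i,k)$ has the form $X\cap\{\ell\le a\}$. It is contained in $X\cap\{\ell'\le a\}$, which is a superlevel set for $y_{i+1}$. Thus $\Delta_i\le\sup_a\mu(\ell'\le a\le\ell)$, while $\nu_{i+1}=\mu(\ell'<0<\ell)$. It suffices to prove that
\begin{equation}\label{wedge}
\mu(\ell'\le a\le\ell)\le\Gamma(m)\,\mu(\ell'<0<\ell)\qquad\text{for }a>0.
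\end{equation}
Indeed, $a=0$ is trivial, and the case $a<0$ follows by applying \eqref{wedge} to the pair $(-\ell',-\ell)$, which replaces $m$ by $1-m_{i+1}$.

Apply \ref{F4} on $\overline X$ with
\[
f_1=\mathbf 1_{\{\ell\le0\}}-m,\qquad f_2=\mathbf 1_{\{\ell'\le a\le\ell\}}-\Gamma(m)\mathbf 1_{\{\ell'<0<\ell\}}.
\]
An admissible Dirac mass lies in $\{\ell\le0\}$, where $f_2=0$. So we need only prove \eqref{wedge} for a measure on $[0,1]$ with density $g(t)$ proportional to $e^{\alpha t}$, for affine functions $\ell'\le\ell$ on $[0,1]$, when $\{\ell\le0\}$ has mass at least $m$. Let $F$ be the distribution function of $g$.

We may assume that the left side of \eqref{wedge} is positive. After reversing the segment if necessary, $\ell$ is increasing, with $\ell(t_0)=0$ and $\ell(t_a)=a$ for some $0<t_0<t_a<1$. In particular $\ell'(0)\le\ell(0)<0$. If $\ell'(1)\le0$, then $\ell'<0$ on $[0,1)$, and \eqref{wedge} holds because $\Gamma(m)\ge1$. Otherwise $\ell'$ is increasing, and $T=(\ell')^{-1}\circ\ell$ is an increasing affine map of $\R$ with $T(0)\ge0$. The two sets in \eqref{wedge} are
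\[
I=[t_a,T(t_a)]\cap[0,1]\qquad\text{and}\qquad(t_0,T(t_0))\subset[0,1].
\]
Since $T(t)/t$ is nonincreasing, multiplication by $\beta=t_0/t_a$ maps $I$ into $[t_0,T(t_0)]$.

For $t\in I$ we have $F(\beta t)\ge F(t_0)\ge m\ge mF(t)$. We claim that this implies
\begin{equation}\label{needle}
t\,g(t)\le\Gamma(m)\,\beta t\,g(\beta t).
\end{equation}
If $\alpha>0$, then $F(t)$ is proportional to $e^{\alpha t}-1$ and $tg(t)$ is proportional to $\Psi(e^{\alpha t}-1)$, so \eqref{needle} follows from the definition of $\Gamma$. If $\alpha\le0$, then $tg(t)/F(t)$ is nonincreasing, being $\alpha t/(1-e^{-\alpha t})$ for $\alpha<0$ and $1$ for $\alpha=0$. In that case \eqref{needle} holds even with $1/m$ in place of $\Gamma(m)$. Dividing \eqref{needle} by $t$ and integrating over $I$ gives \eqref{wedge}.
\end{proof}

The next example shows that $\Gamma$ cannot be replaced by a continuous function which is smaller at some $p\in(0,\frac12]$, even for planar minimizers of \eqref{var}.

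\begin{exm}\label{exgamma}
Fix $p\in(0,\frac12]$ and $0<\gamma<\Gamma(p)$. By the definition of $\Gamma$, there are $\alpha>0$ and $0<t<b<1$ with
\[
e^{\alpha t}-1=p(e^\alpha-1)\qquad\text{and}\qquad be^{\alpha b}>\gamma\,te^{\alpha t}.
\]
On $X=\{0<x_2<x_1<1\}$, let $\mu$ have density $\rho$ proportional to $e^{\alpha x_1-x_2/\eps}$, and put
\[
D(a)=\int_0^a(a-x_2)\rho(a,x_2)\,dx_2.
\]
As $\eps\to0$, the $p$-quantile $t_*$ of $x_1$ tends to $t$, and $D(a)$ tends to a positive multiple of $ae^{\alpha a}$, locally uniformly on $(0,1)$. Fix $\eps$ so that $D(b)>\gamma D(t_*)$.

For large $N$, let $i=\lfloor pN\rfloor$ and let $t_j$ be the $j/N$-quantile of $x_1$. Define
\[
\ell_j=x_1-t_j\quad(j\le i),\qquad \ell_{i+1}=x_1-t_i-\delta(x_1-x_2),
\]
and obtain the later $\ell_j$ by subtracting constants from $\ell_{i+1}$. We choose $\delta>0$ and these constants so that $\mu(\ell_j\le0)=j/N$ for all $j$. Let $c(x,y_1)=0$ and $c(x,y_{j+1})-c(x,y_j)=-\ell_j(x)$.

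For uniform $\nu$, all $k_j$ vanish and the problem is discretely nested by Lemma~\ref{mono}. By \eqref{subgrad}, this $\nu$ minimizes $\W_c(\mu,\cdot)$. It therefore solves \eqref{var} for every energy $\sum_jf(\nu_j)$ with $f$ convex. Since $(b,b)\in\overline X$, the smallest superlevel set for $y_{i+1}$ containing $\{x_1\le b\}$ is $\{x_1\le b+\delta(x_1-x_2)\}$. As $N\to\infty$ we have $p_i\to p$, $t_i\to t_*$ and $\delta\to0$, so
\[
\frac{\Delta_i}{\nu_{i+1}}\ge\frac{\mu\big(b<x_1\le b+\delta(x_1-x_2)\big)}{\mu\big(t_i<x_1\le t_i+\delta(x_1-x_2)\big)}\longrightarrow\frac{D(b)}{D(t_*)}>\gamma.
\]
\end{exm}

\subsection{The total curvature}
Let $\bar x$ and $\Sigma$ be the mean and covariance of $\mu$, and let $R=\sup_{x\in X}|\Sigma^{-1/2}(x-\bar x)|\ge1$.

\begin{defn}
Let $\theta_i\in[0,\pi]$ be the angle between $\Sigma^{1/2}(z_{i+1}-z_i)$ and $\Sigma^{1/2}(z_{i+2}-z_{i+1})$. The \emph{total curvature} of the strategies is $\kappa=\sum_{i=1}^{N-2}\theta_i$.
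\end{defn}

Equivalently, $\cos\theta_i$ is the correlation under $\mu$ of two consecutive cost increments. Thus $\kappa$ is unchanged by affine changes of the variable $x$, and in the proofs below we may assume that $\mu$ is isotropic. The two sources used in \cite{AOP}, with densities $1$ and $4x_1x_2$ on the unit square, have scalar covariance. For them, $\kappa$ is the ordinary total curvature.

\begin{prop}\label{bounded}
We have $\theta_i\le C\Delta_i$. In particular, \eqref{crit} implies $\kappa\le C$.
\end{prop}

\begin{proof}
Let $\mu$ be isotropic and let $u_i$ be the direction of $z_{i+1}-z_i$. Choose $k$ so that $X_\ge(y_i,k)=X\cap\{x\cdot u_i\le0\}$. This set contains the origin, so any superlevel set for $y_{i+1}$ containing it also contains $X\cap\{x\cdot u_{i+1}\le0\}$. Hence $\Delta_i\ge\mu(x\cdot u_{i+1}\le0<x\cdot u_i)$. Projecting onto a plane containing $u_i$ and $u_{i+1}$, we see that this is the mass of a sector of angle $\theta_i$. It is at least $\theta_i/C$ by \ref{F2}. Under \eqref{crit}, $\sum_i\Delta_i<1$.
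\end{proof}

Nestedness itself permits more, but only as much as the two extreme weights allow.

\begin{thm}\label{curv}
Assume \ref{A1}--\ref{A3}, let $(c,\mu,\nu)$ be discretely nested, and put $\Lambda=\log\frac1{\nu_1\nu_N}$. Then
\begin{equation}\label{curvA}
\kappa\le C\Lambda\min\{R,\Lambda\}.
\end{equation}
Moreover, for every $\eps>0$ there is $C_\eps$, depending only on $\eps$, such that
\begin{equation}\label{curvB}
\kappa\le\Big(\frac1{8\sqrt3}+\eps\Big)\big(\log^2\nu_1+\log^2\nu_N\big)+C_\eps.
\end{equation}
\end{thm}

\begin{proof}
Let $\mu$ be isotropic. Interpolate the functions of Lemma~\ref{mono} linearly to get a family $\ell_s$, $s\in[1,N-1]$, which decreases in $s$ on $X$. Each $\ell_s$ lies between $\ell_1$ and $\ell_{N-1}$, so it changes sign on $X$. We may therefore write
\[
U=\frac{\ell_s}{|\nabla\ell_s|}=x\cdot u(s)+h(s),\qquad |u(s)|=1,\qquad m(s)=\mu(\ell_s\le0).
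\]
For $s\in(i,i+1)$, put $V=(\ell_i-\ell_{i+1})/|\nabla\ell_s|$, which is positive on $X$. A dot denotes differentiation in $s$. The vector $-\dot u$ is the component of $\nabla V$ orthogonal to $u$, so
\[
\kappa\le\int_1^{N-1}|\dot u|\,ds,\qquad|\dot u|\le|\nabla V|=\sd(V).
\]
Where $\dot u\ne0$, the pair $(U,V)$ has a log-concave density on $\R^2$. For small $t>0$,
\begin{equation}\label{incr}
\{\ell_{s+t}\le0\}\setminus\{\ell_s\le0\}=\{0<U\le tV\}.
\end{equation}
Replacing $\ell_s$ by $-\ell_{N-s}$ exchanges $m$ with $1-m$ and $h$ with $-h$; we call this \emph{reversal}. We will also use that the integral of the derivative of a nondecreasing function is at most its increment.

\emph{Step 1: a local bound.} Suppose that $\dot u\ne0$ and $m\le\frac12$. The variable $U$ has mean $h$ and variance one. By \ref{F1} and Chebyshev's inequality,
\[
\mu(U>\tfrac14)\ge\tfrac14,\qquad\mu(|U-h|>4)\le\tfrac1{16},\qquad\mu\big(V<\tfrac1{16}\sd(V)\big)\le\tfrac1{16}.
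\]
So Lemma~\ref{slice} applies with $b_1=\max\{\frac14,h-4\}$, $b_2=h+4$, $w=\sd(V)/16$ and $\beta=\frac18$. The argument of $\Phi$ is at least $1/256$. Using \eqref{incr}, and reversal when $m>\frac12$, we obtain
\begin{equation}\label{local}
|\dot u|\le C(1+|h|)\frac{\dot m}{m(1-m)}\qquad\text{for almost every }s.
\end{equation}
Since $\nu_1\le m\le1-\nu_N$, the integral of $\dot m/(m(1-m))$ is at most $\Lambda$, and \ref{F1} gives $|h|\le1+\Lambda$. Also $|h|\le R$, because the hyperplane $\{\ell_s=0\}$ meets $X$. As $\Lambda>1$, this proves \eqref{curvA}.

\emph{Step 2: a sharp local bound for tilted measures.} Fix $\eps\in(0,\frac12)$ and put $\gamma=1-\eps$. For $|\xi|\le\gamma$, let $\mu_\xi$ be the log-concave probability measure proportional to $e^{\xi\cdot x}\mu$. By \ref{F1},
\[
\int e^{\xi\cdot x}\,d\mu\le1+\int_0^\infty\gamma e^{\gamma t}e^{1-t}\,dt\le\frac e\eps.
\]
The Cauchy--Schwarz inequality gives $\mu(E)^2\le\int_Ee^{\xi\cdot x}d\mu\int e^{-\xi\cdot x}d\mu$. Hence, for every Borel set $E$,
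\begin{equation}\label{tilt}
\mu_\xi(E)\ge(\eps/e)^2\mu(E)^2.
\end{equation}
We claim that there is $h_0>0$, depending only on $\eps$, such that for each $|\xi|\le\gamma$,
\begin{equation}\label{sharp}
\frac{d}{ds}\log\mu_\xi(\ell_s\le0)\ge2\sqrt3\,\gamma^3\,\frac{|\dot u|}{h}\qquad\text{for almost every $s$ with }h(s)\ge h_0.
\end{equation}
We may assume that $\dot u\ne0$. Let $\eta$ be as in Lemma~\ref{width}, and put $B=\eta^{-1/2}$ and $w=2\sqrt3\gamma|\nabla V|$. By that lemma and Chebyshev's inequality, the set $\{|U-h|\le B,\ V\ge w\}$ has $\mu$-mass at least $\eta$. By \eqref{tilt}, its $\mu_\xi$-mass is at least $\beta=(\eps\eta/e)^2$. Choose $h_0>B$ so that
\[
h+B\le h/\gamma\qquad\text{and}\qquad\Phi\Big(\frac{\beta(h-B)}{2B}\Big)\ge\gamma\qquad\text{for all }h\ge h_0.
\]
Then Lemma~\ref{slice}, applied under $\mu_\xi$ with $b_1=h-B$ and $b_2=h+B$, gives \eqref{sharp}.

\emph{Step 3: distance from the barycenter uses up mass.} Suppose that $\{h\ge h_0\}$ is nonempty, and let $r=h(s_*)$ be the maximum of $h$. Take $\xi=-\gamma u(s_*)$. On $\{\ell_{s_*}\le0\}$ we have $\xi\cdot x\ge\gamma r$, so
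\[
\mu_\xi(\ell_{s_*}\le0)\ge(\eps/e)\,e^{\gamma r}\,m(s_*).
\]
Integrate \eqref{sharp} for $\mu$ over $s\le s_*$, and for $\mu_\xi$ over $s\ge s_*$. Since $h\le r$, this yields
\[
\frac{2\sqrt3\gamma^3}{r}\int_{\{h\ge h_0\}}|\dot u|\,ds\le\log\frac{m(s_*)}{\nu_1}+\log\frac1{\mu_\xi(\ell_{s_*}\le0)}\le\log\frac{e}{\eps\nu_1}-\gamma r.
\]
Using $r(A-\gamma r)\le A^2/(4\gamma)$, we conclude that
\[
\int_{\{h\ge h_0\}}|\dot u|\,ds\le\frac1{8\sqrt3\,\gamma^4}\log^2\frac e{\eps\nu_1}.
\]
By reversal, the same bound holds on $\{h\le-h_0\}$ with $\nu_N$ in place of $\nu_1$. By \eqref{local}, the set $\{|h|<h_0\}$ contributes at most $C(1+h_0)\Lambda$. We add the three bounds and absorb the terms linear in the logarithms. Since $\eps$ was arbitrary, \eqref{curvB} follows.
\end{proof}

On the unit square the constants can be made explicit.

\begin{prop}\label{square}
Let $\mu$ be uniform on $(0,1)^2$. If $(c,\mu,\nu)$ is discretely nested, then
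\[
\kappa\le\int_{\nu_1}^{1-\nu_N}\frac{2\,dm}{\min\{1,4m,4(1-m)\}}.
\]
\end{prop}

\begin{proof}
Define $u$, $m$ and $V$ as above, but in the original Euclidean coordinates. Let $\lambda$ be the length of the chord $X\cap\{\ell_s=0\}$. By \eqref{incr} and Fatou's lemma, $\dot m$ is at least the integral of $V$ over this chord. Along the chord, $V$ is positive and affine with slope $\pm|\dot u|$. Hence $\dot m\ge\lambda^2|\dot u|/2$. A chord joining opposite sides has $\lambda\ge1$. Any other chord cuts off a right triangle of area $\min\{m,1-m\}$, so $\lambda^2\ge4\min\{m,1-m\}$.
\end{proof}

\begin{rem}
Theorem~\ref{curv} only involves inclusions between half-spaces intersected with $X$, so it has consequences for other sources. Suppose that $\mu$ has any positive density bounded by $B/|X|$ on the convex set $X$. The same half-spaces are nested for the uniform measure, with extreme weights at least $\nu_1/B$ and $\nu_N/B$. By \eqref{curvA} and \ref{F3}, $\kappa\le Cd\log(B^2/(\nu_1\nu_N))$, where angles now refer to the covariance of the uniform measure.
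\end{rem}

\section{Internal energy}\label{sec:energy}

We now take $\mathcal F$ to be the entropy:
\begin{equation}\label{ent}
\min_{\nu\in\mathcal P(Y)}\Big\{\W_c(\mu,\nu)+\sum_{i=1}^N\nu_i\log\nu_i\Big\}.
\end{equation}
The minimizer is unique and has positive weights. Put $M=\sup_{x,i,j}|c(x,y_i)-c(x,y_j)|$. Moving a small mass $t$ from $y_j$ to $y_i$ changes $\W_c$ by at most $Mt$, so the minimizer satisfies $\log\nu_j-\log\nu_i\le M$. We work under the normalization $M\le1$, which gives
\begin{equation}\label{weights}
\frac1{eN}\le\nu_i\le\frac eN.
\end{equation}

\subsection{The largest curvature of a nested solution}
Let $\kappa^*(N)$ be the supremum of $\kappa$ over all dimensions $d\ge2$ and all data satisfying \ref{A1}, \ref{A2} and $M\le1$ for which the minimizer of \eqref{ent} is discretely nested. Let $\kappa_d(N)$ be the same supremum over uniform measures in dimension $d$, and $\kappa_\square(N)$ the supremum for the uniform measure on $(0,1)^2$.

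\begin{thm}\label{main}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item As $N\to\infty$,
\[
\kappa^*(N)=\Big(\frac1{4\sqrt3}+o(1)\Big)\log^2N.
\]
This value is attained asymptotically with $d=3$, and also by uniform measures whenever $d/\log N\to\infty$.
\item There are universal constants $C$ and $N_0$ such that, for all $d\ge2$ and $N\ge N_0$,
\[
C^{-1}\log N\cdot\min\{d,\log N\}\le\kappa_d(N)\le C\log N\cdot\min\{d,\log N\}.
\]
\item We have $(1-o(1))\log N\le\kappa_\square(N)\le\log N+1$.
\end{enumerate}
All the lower bounds are achieved with the bilinear cost $c(x,y_i)=-x\cdot z_i$ and with $|z_{i+1}-z_i|$ independent of $i$.
\end{thm}

The upper bounds follow from \eqref{weights}. For (a) we use \eqref{curvB}, and for (b) we use \eqref{curvA} and \ref{F3}. For (c), Proposition~\ref{square} gives $\kappa\le1+\log(eN/4)<\log N+1$. The lower bounds are proved in the next subsection.

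\begin{rem}
There is also a restriction at each vertex. Let $j=\min\{i,N-1-i\}$. If $M\le1$ and the minimizer is nested, then Theorem~\ref{converse}, \eqref{gamma} and \eqref{weights} give
\[
\Delta_i\le e^2\,\frac{2+\log(N/j)}{j}.
\]
By Proposition~\ref{bounded}, every angle with $N/4\le i\le3N/4$ is then at most $C/N$. A single corner of fixed size in this range rules out nestedness for all large $N$.
\end{rem}

\subsection{Extremal examples}
The weights in \eqref{ent} depend on the points $z_i$, so they cannot simply be prescribed. The next lemma deals with this. For nonconstant affine functions $g,g'$, let $\angle(g,g')$ be the angle between $\Sigma^{1/2}\nabla g$ and $\Sigma^{1/2}\nabla g'$.

\begin{lem}\label{realize}
Assume \ref{A1}, and let $S$ be an affine involution of $X$ preserving $\mu$. Let $g_0,\dots,g_J$ be nonconstant affine functions with
\[
-g_0\circ S<g_0<g_1<\dots<g_J\qquad\text{on }X.
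\]
Put $\tau=\frac1{4(J+1)}$ and suppose that
\begin{equation}\label{slab}
\mu\big(j\tau\le-g_j\le(j+1)\tau\big)\ge\frac3N\qquad\text{for }0\le j\le J.
\end{equation}
Then there is a cost $c(x,y_i)=-x\cdot z_i$, with $|z_{i+1}-z_i|$ constant and $M\le1$, for which the minimizer of \eqref{ent} is discretely nested and
\[
\kappa\ge2\sum_{j=0}^{J-1}\angle(g_j,g_{j+1}).
\]
\end{lem}

\begin{proof}
Consider the list
\[
g_J+(J+1)\tau,\quad g_J+J\tau,\quad g_{J-1}+J\tau,\quad g_{J-1}+(J-1)\tau,\quad\dots,\quad g_0+\tau,\quad g_0,
\]
followed by the mirror images $-g\circ S$ of its members $g$ in reverse order. It is strictly decreasing on $X$. Interpolate linearly, and continue at the two ends by adding constants which tend to $\pm\infty$. This gives a continuous family $\ell_s$, $s\in\R$, strictly decreasing in $s$ on $X$.

No $\ell_s$ is constant. Indeed, by \eqref{slab}, those between $g_J+J\tau$ and its mirror image change sign on $X$, and the others differ from one of these two by a constant. So $\mu(\ell_s\le0)$ rises continuously from $0$ to $1$, and strictly while it lies in $(0,1)$. For $p\in(0,1)$, write the half-space $\{\ell_s\le0\}$ of mass $p$ as
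\[
\{x\cdot\omega(p)\le t(p)\},\qquad|\omega(p)|=1.
\]
The function $t$ is continuous, and $|t|\le r:=\sup_X|x|$.

Let $\nu$ minimize the auxiliary function
\[
\sum_{i=1}^N\nu_i\log\nu_i+\frac1{rN}\sum_{i=1}^{N-1}\int_0^{m_i}t(p)\,dp
\]
over the simplex. The second term is Lipschitz, so all $\nu_i$ are positive. Differentiating in $m_i$ gives
\[
\log\nu_i-\log\nu_{i+1}=-\frac{t(m_i)}{rN}.
\]
Now set $z_1=0$ and $z_{i+1}=z_i+\omega(m_i)/(rN)$. Then $M\le1$ and $k_i=-t(m_i)/(rN)$, and $(c,\mu,\nu)$ is discretely nested by Lemma~\ref{mono}. For the potential of Theorem~\ref{known}, the sum $v_i+\log\nu_i$ is independent of $i$. By \eqref{subgrad} and the convexity of the entropy, $\nu$ is the minimizer of \eqref{ent}.

By \eqref{slab}, $\omega$ is the direction of $\nabla g_j$ on an interval of length at least $3/N$, and the same holds for the mirror image of $g_j$. By \eqref{weights}, each of these $2(J+1)$ successive intervals contains some $m_i$ in its interior. Since $S$ preserves $\mu$, passing to mirror images preserves angles. The triangle inequality for angles gives the bound on $\kappa$.
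\end{proof}

In both examples, $g_{j+1}-g_j$ vanishes on a face of $X$, and two faces are used alternately. The indifference hyperplanes rock back and forth without meeting in $X$.

\begin{exm}[The square]\label{exsquare}
Let $\mu$ be uniform on $(0,1)^2$, let $S(x)=(1,1)-x$, and let $N$ be large. Put $\eta=1/\log N$ and
\[
a_j=2\Big(\frac{1+\eta}{1-\eta}\Big)^j,\qquad g_j=a_j\big(x_1+x_2+(-1)^j\eta(x_1-x_2)\big)-1.
\]
Let $J$ be the largest index with $a_J\le\sqrt N/\log^2N$, so that $J=(\frac14+o(1))\log^2N$. Since $\eta(a_j+a_{j+1})=a_{j+1}-a_j$, the difference $g_{j+1}-g_j$ is a positive multiple of $x_1$ or of $x_2$. Also $g_0+g_0\circ S=2$.

For $0\le t\le\frac14$, the set $\{g_j\le-t\}$ is a triangle of area $(1-t)^2/(2a_j^2(1-\eta^2))$. So the mass in \eqref{slab} is at least
\[
\frac{3\tau}{4a_j^2}\ge\frac{3\log^4N}{16(J+1)N}\ge\frac3N.
\]
Each angle $\angle(g_j,g_{j+1})$ equals $2\arctan\eta$. Lemma~\ref{realize} gives a nested minimizer with
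\[
\kappa\ge4J\arctan\eta=(1+o(1))\log N.
\]
The same functions give the same bound on $(0,1)^d$ for every $d\ge2$.
\end{exm}

To gain a second logarithm, we place the two faces so that they meet far from the barycenter.

\begin{exm}[A bipyramid]\label{exbip}
Let $L$ be large, let $N\ge e^{2L}$, and let $n\ge4L$ be an integer or $\infty$. In this example, $o(1)$ refers to $L\to\infty$ and is uniform in $N$ and $n$. Put $W(t)=(1-t/n)^n$, interpreted as $e^{-t}$ if $n=\infty$. On
\[
X=\big\{x\in\R^3:\ x_1,x_2>0,\ |x_3|<1-\max\{x_1,x_2\}/L\big\},
\]
let $\mu$ have density proportional to $W(x_1+x_2)$. Let $S$ exchange $x_1$ and $x_2$. Since $W(t)\le e^{-t}$, the density is at least $W(x_1+x_2)/2$, and dominated convergence gives
\begin{equation}\label{cov}
\Sigma=\operatorname{diag}(1,1,\tfrac13)+o(1).
\end{equation}
Put $W_*=W(L+1)$. From $\log(1-t)\ge-\frac32t$ on $[0,\frac12]$ we get $W_*\ge e^{-3(L+1)/2}$, and hence
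\begin{equation}\label{room}
NW_*\ge e^{-3/2}N^{1/4}.
\end{equation}

Let $\eta=L^{-2}$ and $\zeta=1-x_1/L$, and define
\[
a_j=L^2\Big(\frac{1+\eta}{1-\eta}\Big)^j,\qquad g_j=\frac{x_2-x_1}{L}+a_j\big(\zeta+(-1)^j\eta x_3\big).
\]
Let $J$ be the largest index with $a_J\le\sqrt{NW_*}/\log^2N$. By \eqref{room} and $L\le\frac12\log N$,
\[
J=\big(\tfrac14+o(1)\big)L^2\log(NW_*),\qquad J+1\le L^2\log N.
\]
On $X$ we have $\zeta>|x_3|$. Therefore $g_{j+1}-g_j=(a_{j+1}-a_j)(\zeta-(-1)^jx_3)>0$ and $g_0+g_0\circ S>0$.

To verify \eqref{slab}, fix $x_2\in(0,1)$ and $\beta\in(-1,1)$, and set $x_3=\beta\zeta$. Then
\[
g_j=\frac{x_2}L-1+A\zeta,\qquad A=1+a_j\big(1+(-1)^j\eta\beta\big)\in[2,2a_j].
\]
The condition in \eqref{slab} says that $A\zeta$ lies in a subinterval of $[\frac12,1]$ of length $\tau$. So $\zeta$ ranges over a subinterval of $[\frac1{4a_j},\frac12]$ of length at least $\tau/(2a_j)$. The corresponding points have $x_2<L/2\le x_1<L$, so they lie in $X$, and the density there is at least $W_*/2$. The volume element is $L\zeta\,d\zeta\,dx_2\,d\beta$. The mass in \eqref{slab} is thus at least
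\[
\frac{W_*}{2}\cdot2\cdot\frac{L}{4a_j}\cdot\frac{\tau}{2a_j}=\frac{LW_*}{32(J+1)a_j^2}\ge\frac{\log^3N}{32LN}\ge\frac3N.
\]

Finally,
\[
\frac{L}{a_j}\nabla g_j=\Big(-1,\ 0,\ \frac{(-1)^j}{L}\Big)+O(L^{-2}),
\]
so \eqref{cov} gives $\angle(g_j,g_{j+1})=(1+o(1))\,2/(\sqrt3L)$, uniformly in $j$. Lemma~\ref{realize} produces a nested minimizer with
\begin{equation}\label{lower}
\kappa\ge(1+o(1))\,\frac{L\log(NW_*)}{\sqrt3}.
\end{equation}

When $n$ is finite, $\mu$ is the marginal of the uniform measure on the convex polytope
\[
\big\{(x,x')\in X\times\R^n:\ 0<x'_k<1-(x_1+x_2)/n\ \text{ for all }k\big\}.
\]
Masses and correlations of functions of $x$ are the same for both measures. Applying Lemma~\ref{realize} on the polytope, we obtain \eqref{lower} for a uniform measure in dimension $n+3$.
\end{exm}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Part (c) is Example~\ref{exsquare}. For (a), take $L=\frac12\log N$ in Example~\ref{exbip}, with either $n=\infty$ or $n=d-3$ and $d/\log N\to\infty$. Then $\log(NW_*)=(\frac12+o(1))\log N$, and \eqref{lower} gives the claim.

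For (b), \eqref{room} and \eqref{lower} provide a universal $L_0$ such that $\kappa\ge L\log N/C$ in Example~\ref{exbip} whenever $L\ge L_0$. If $d\ge4L_0+3$ and $N\ge e^{2L_0}$, take $n=d-3$ and $L=\min\{n/4,\frac12\log N\}$. If $d<4L_0+3$, use the cube in Example~\ref{exsquare}.
\end{proof}

\section{Hedonic pricing problem}\label{sec:hedonic}

The hedonic problem is
\begin{equation}\label{hed}
\min_{\nu\in\mathcal P(Y)}\big\{\W_{c_1}(\mu_1,\nu)+\W_{c_2}(\mu_2,\nu)\big\}.
\end{equation}
In \cite{AOP}, a solution is called \emph{hedonically nested} if both transport problems are discretely nested. Section~\ref{sec:nec} makes no use of the functional $\mathcal F$, so it applies to each population separately.

\begin{cor}
Consider problems \eqref{hed} in which both populations satisfy \ref{A1} and \ref{A2}, and whose solution is hedonically nested, has positive weights, and satisfies $\nu_1,\nu_N\ge1/(eN)$. Over all such problems, the supremum of the total curvature for either population is $(\frac1{4\sqrt3}+o(1))\log^2N$.
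\end{cor}

\begin{proof}
The upper bound is \eqref{curvB}. For the lower bound, take a nested minimizer $(c,\mu,\nu)$ from Theorem~\ref{main}(a), with potential $v$. Set $\mu_1=\mu_2=\mu$ and $c_1(x,y_i)=c_2(x,y_i)=c(x,y_i)-v_i$. This changes neither nestedness nor $\kappa$. By Theorem~\ref{known}, almost every agent has a unique cheapest strategy, and these choices have distribution $\nu$. Hence $\nu$ is the unique solution of \eqref{hed}, and it satisfies \eqref{weights}.
\end{proof}

\appendix
\section{Two estimates for log-concave measures}\label{app}

\begin{proof}[Proof of Lemma~\ref{slice}]
Choose the version $\rho$ of the density which is positive and continuous on an open convex set and zero elsewhere. It is log-concave and lower semicontinuous. Put
\[
G(a,w')=\int_{w'}^\infty\rho(a,\zeta)\,d\zeta,\qquad g(a)=G(a,0),\qquad F(a)=\PP(U\le a).
\]
All three functions are log-concave, and $g$ is the density of $U$. We may assume that $F(0)>0$. Since
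\[
\PP(0<U\le tV)=\int_0^\infty\int_0^{t\zeta}\rho(a,\zeta)\,da\,d\zeta,
\]
Fatou's lemma shows that the lower limit in the statement is at least
\[
D:=\int_0^\infty\zeta\rho(0,\zeta)\,d\zeta=\int_0^\infty G(0,w')\,dw'.
\]
By hypothesis, there is $b\in[b_1,b_2]$ with $q:=bG(b,w)\ge\beta b_1/(b_2-b_1)$. In particular $g(b)\ge q/b$. As $\Phi$ is increasing, it suffices to prove that $D\ge\Phi(q)\,wF(0)/b$.

Let $a>0$. By log-concavity, $1\ge\int_{-a}^bg\ge b\sqrt{g(-a)g(b)}$. Thus $g(-a)\le1/(bq)$, that is,
\[
G(b,w)\ge q^2g(-a).
\]
For $t=a/(a+b)$, the point $(0,tw)$ equals $(1-t)(-a,0)+t(b,w)$. Since $t\le a/b$,
\[
G(0,tw)\ge g(-a)^{1-t}G(b,w)^t\ge g(-a)\min\{1,q\}^{2a/b}.
\]
Moreover, $dt/da=b/(a+b)^2\ge e^{-2a/b}/b$. With $\vartheta=\min\{1,q\}/e$, Jensen's inequality gives
\[
D\ge w\int_0^1G(0,tw)\,dt\ge\frac wb\int_0^\infty g(-a)\,\vartheta^{2a/b}\,da\ge\frac wb\,F(0)\,\vartheta^{2\lambda/b},
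\]
where
\[
\lambda=\E[-U\mid U\le0]=\int_0^\infty\frac{F(-a)}{F(0)}\,da.
\]
The concave function $\log F$ has derivative $g(b)/F(b)\ge q/b$ at $b>0$. Hence $F(-a)\le F(0)e^{-aq/b}$ for $a>0$, and $\lambda\le b/q$. Therefore $\vartheta^{2\lambda/b}\ge\vartheta^{2/q}=\Phi(q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{width}]
We first recall why a log-concave density $f$ on $[0,1]$ has variance at most $\frac1{12}$. Let $f_\alpha$ be the density on $[0,1]$ proportional to $e^{\alpha t}$ with the same mean. Unless $f=f_\alpha$ almost everywhere, the set $\{f>f_\alpha\}$ is an interval, with endpoints $t_1,t_2$, and $\int(t-t_1)(t-t_2)(f-f_\alpha)\,dt\le0$. So the variance of $f$ is at most that of $f_\alpha$. The latter is $\frac1{12}$ for $\alpha=0$, and otherwise it equals
\[
\frac1{\alpha^2}-\frac1{4\sinh^2(\alpha/2)}=\sum_{k\ge1}\frac{2(4\pi^2k^2-\alpha^2)}{(4\pi^2k^2+\alpha^2)^2}\le\sum_{k\ge1}\frac1{2\pi^2k^2}=\frac1{12}.
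\]

Now normalize $\sd(V)=1$, and put $w=2\sqrt3(1-\eps)$ and $p=\PP(V\ge w)$. We may assume that $p<\frac12$. Chebyshev's inequality then gives $\E V\le w+\sqrt2<5$. Conditioned on $V<w$, the variable $V$ is log-concave on $[0,w]$. Its conditional mean $\beta$ lies in $[0,w]$, and its conditional variance is at most $w^2/12=(1-\eps)^2$. Since $|\E V-\beta|\le5$, \ref{F1} gives $\E(V-\beta)^4\le C^2$. By the Cauchy--Schwarz inequality,
\[
1\le\E(V-\beta)^2\le(1-\eps)^2+C\sqrt p.
\]
Thus $p\ge\eps^2/C^2$, which proves the lemma.
\end{proof}

\end{document}
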